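# Sharp Transient Times for Distributed Stochastic Gradient Descent under Conic Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how long projected distributed stochastic gradient descent (DSGD) takes to match the error bound of centralized SGD when $n$ agents minimize the average of smooth, strongly convex costs over a common convex set, with bounded gradient noise. Without constraints, this transient time is known to be $\Theta(n/(1-\rho_w)^2)$, where $1-\rho_w$ is the spectral gap. On the positive semidefinite cone, we show that the worst case is $\Theta(n^3/(1-\rho_w)^4)$, and that no deterministic stepsizes in $[0,1/L]$ lower it, where $L$ is the smoothness constant. For any semialgebraic convex cone with the minimizer at its apex, a face of the dual cone determines a rational exponent $q\ge1$. If $q>1$, the worst case under the standard stepsizes is $\Omega(n^{2q-1}/(1-\rho_w)^{2q})$. This is tight up to logarithms when the face is amenable, for instance a ray. An explicit non-semialgebraic cone in $\mathbb R^3$ forces $\exp(\Omega(\sqrt{n/(1-\rho_w)}))$ iterations. Constants may depend on the set, the minimizer and the gradient there. The lower bounds hold for large $n$, on a class of networks that includes rings, grids and every value of the gap.

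## I. Introduction

We consider $n$ networked agents that cooperate to solve
$$\min_{x\in X} f(x):=\frac1n\sum_{i=1}^n f_i(x).\tag{1}$$
All agents know the nonempty closed convex set $X\subseteq\mathbb R^p$, while the smooth, strongly convex cost $f_i$ is private to agent $i$. At iteration $k$, agent $i$ holds a point $x_i(k)$ and observes $g_i(k)=\nabla f_i(x_i(k))-\xi_i(k)$.

**Assumption 1.** There are $\sigma,G>0$ and $M\ge0$ such that, given the history $\mathcal F(k)$, the vectors $\xi_i(k)$ are independent with mean zero, and
$$\mathbb E[\|\xi_i(k)\|^2\mid\mathcal F(k)]\le\sigma^2+M\|\nabla f_i(x_i(k))\|^2,\qquad \|\xi_i(k)\|\le G.$$

For $X=\mathbb R^p$, Pu, Olshevsky and Paschalidis [1] proved that DSGD reaches the centralized $O(1/(nk))$ error bound after $O(n/(1-\rho_w)^2)$ iterations, and that this estimate is sharp. They left constrained problems for future work.

The centralized bound is unaffected by a projection step, so one might expect the same of the transient time. We show that this is false and determine what replaces the estimate of [1]. The cause is that each agent projects a slightly different point. Near a minimizer where strict complementarity fails, these projections can push the network average much farther from the solution than the agents are from each other.

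### A. Related Works

For unconstrained problems, bias-corrected methods shorten the transient time to $\tilde O(n/(1-\rho_w))$ [2], [3]. The dependence of DSGD itself on the topology has been refined in [4], [5].

Distributed projected stochastic methods go back to [6], [7], and we use the update of [7]. The paper [8] established asymptotic network independence for a distributed subgradient method, and [9] studied last-iterate rates of its projected stochastic version. For dual averaging, [11] proved asymptotic efficiency under linear constraints and strict complementarity. The work [12] bounded the transient times of normal map methods for nonconvex composite problems, where the benchmark rate is different. Harm from averaging after a proximal step was observed in [13].

The closest work on the role of $X$ is by Choi and Kim [10]. For a deterministic variant with constant stepsize $\alpha$, they bounded the limiting error by $O(\sqrt\alpha)$ in general and by $O(\alpha)$ on a half-space, and asked whether the first bound can be improved. We know of no published lower bound showing that constraints lengthen the transient time of DSGD.

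Several ingredients come from elsewhere. The splitting of $\mathbb R^p$ along a face of the normal cone is in the spirit of the $\mathcal{VU}$-decomposition [14]. Chains of matrix inequalities with Hölder exponent $2^{-d}$ appear in Sturm's work on error bounds [15], and amenability is due to Lourenço [16]. As in [1], our hard problems align the local gradients with an eigenvector of the mixing matrix.

### B. Main Contribution

We first bound the error of projected DSGD on an arbitrary closed convex set through a geometric modulus (Theorem 1). Our main contribution is two lower bounds. Theorem 2 covers every cone whose dual has a power-type modulus at the optimal gradient, with the minimizer at the apex. Theorem 3 covers a family of cones in $\mathbb R^3$ and allows any deterministic stepsizes in $[0,1/L]$.

Put $\tau:=1/(1-\rho_w)$. Under Assumptions 1–4 and for large $n$, we obtain the following worst-case transient times. The last three rows refer to the minimizer and optimal gradient specified in Section V.

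| Constraint | Transient time |
|---|---|
| None [1] | $\Theta(n\tau^2)$ |
| Polyhedron | $O(n\tau^2\ln^2 n)$ |
| Semidefinite cone of size at least 2 | $\Theta(n^3\tau^4)$ |
| Power cone with exponent $q>1$ | $\Theta(n^{2q-1}\tau^{2q})$ |
| A chain of $d$ matrix inequalities of size 2 | $\tilde\Theta(n^{2^{d+1}-1}\tau^{2^{d+1}})$ |
| $\lvert v\rvert\le z\ln(1+u/z)$ | between $e^{\Omega(\sqrt{n\tau})}$ and $e^{O(n\tau)}$ |

On a ring, a single $2\times2$ semidefinite constraint thus raises the transient time from $n^5$ to $n^{11}$.

### C. Notation

For vectors $x_1,\dots,x_n$, the matrix $\mathbf x$ has rows $x_i^\top$. We write $\bar x=\frac1n\sum_ix_i$ and $|\mathbf x|_r=(\frac1n\sum_i\|x_i\|^r)^{1/r}$, with the usual meaning for $r=\infty$. The Euclidean projection onto $A$ is $\Pi_A$, and $\mathbf J=\frac1n\mathbf 1\mathbf 1^\top$. The cone of *inward* normals at $y\in X$ is
$$N(y)=\{\lambda:\langle\lambda,x-y\rangle\ge0\text{ for all }x\in X\}.$$
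If $X$ is a cone with dual cone $X^*$, then $N(y)=X^*\cap y^\perp$.

**Assumption 2.** The mixing matrix $\mathbf W$ is nonnegative and doubly stochastic, and $\rho_w:=\|\mathbf W-\mathbf J\|_2<1$.

Section II presents the method and its geometry, and Section III derives the basic estimates. Section IV proves the main results, Section V applies them, and Section VI concludes.

## II. Projected Distributed Stochastic Gradient Descent

We number the iterations from $k=K$. The method is
$$y_i(k)=\Pi_X\big(x_i(k)-\alpha_kg_i(k)\big),\qquad \mathbf x(k+1)=\mathbf W\mathbf y(k).\tag{2}$$

**Assumption 3.** Each $f_i:\mathbb R^p\to\mathbb R$ is $\mu$-strongly convex with $L$-Lipschitz gradient. With $x_*$ the solution of (1), we have $\|\nabla f_i(x_*)\|\le G$, $x_i(K)\in X$ and $\|x_i(K)-x_*\|\le G$.

Unless stated otherwise, the stepsizes are
$$\alpha_k=\frac{\theta}{\mu k},\qquad\theta>1,\qquad K\ge\frac{2\theta L}{\mu}.\tag{3}$$
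This includes the policy of [1]. Define
$$\mathcal E(k)=\frac1n\sum_i\mathbb E\|x_i(k)-x_*\|^2,\quad \bar M=\sigma^2+\frac{2M}n\sum_i\|\nabla f_i(x_*)\|^2,\quad \Sigma=\frac{\theta^2\bar M}{(2\theta-1)\mu^2}.$$
The centralized benchmark is $\Sigma/(nk)$; see Section IV-A. Fix $\Lambda>1$. The *transient time* $K_T$ is the least $k_0\ge K$ such that $\mathcal E(k)\le\Lambda\Sigma/(nk)$ for all $k\ge k_0$.

Let $\lambda_*:=\nabla f(x_*)$. Positive constants $c,C$, and those in $O(\cdot)$ and $\Omega(\cdot)$, may depend on $\mu,L,\sigma,M,G,\theta,K,\Lambda$, on the exponent $r$ below, and on $(X,x_*,\lambda_*)$. They never depend on $n$, $\mathbf W$ or $k$. The same applies to the threshold in "for large $n$".

We translate so that $x_*=0$. Optimality then means $\lambda_*\in N(0)$, and the projection step reads
$$y_i(k)=x_i(k)-\alpha_k\big(g_i(k)-\lambda_i(k)\big),\qquad\lambda_i(k)\in N(y_i(k)).\tag{4}$$
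We use the standard contraction [1, Lemma 2]: for $0\le\alpha\le1/L$,
$$\|x-\alpha(\nabla f(x)-\nabla f(0))\|\le(1-\alpha\mu)\|x\|,\tag{5}$$
and likewise for each $f_i$. Set $R=\max\{G,2G/\mu\}$ and $G_1=LR+2G$.

### A. Preliminary Results

Exactly one face $F$ of $N(0)$ contains $\lambda_*$ in its relative interior [17, Theorem 18.2], and $F$ is a closed convex cone. Let $S=\operatorname{span}F$, $Q=\Pi_S$ and $P=I-Q$. Choose $\kappa>0$ such that $\lambda_*+w\in F$ whenever $w\in S$ and $\|w\|\le\kappa$. Since $F\subseteq N(0)$,
$$\langle\lambda_*,x\rangle\ge\kappa\|Qx\|\qquad\text{for all }x\in X.\tag{6}$$

Call a random pair $(y,\lambda)$ *$\varepsilon$-admissible* if $y\in X$, $\lambda\in N(y)$ and $\|\lambda\|\le G_1$ almost surely, and if $\mathbb E\|y\|\le\varepsilon$ and $\|\mathbb E\lambda-\lambda_*\|\le\varepsilon$. For $r\in[1,\infty)$ define
$$\omega_r(\varepsilon):=\varepsilon+\sup\big(\mathbb E\operatorname{dist}(\lambda,F)^r\big)^{1/r},$$
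where the supremum is over such pairs. This modulus measures how far individual normals can be from $F$ when their mean nearly balances the optimal gradient.

**Lemma 1.** The function $\omega_r$ is nondecreasing, $\omega_r(\varepsilon)/\varepsilon$ is nonincreasing, and $\omega_r(\varepsilon)\to0$ as $\varepsilon\to0$.

*Proof.* The first claim is clear. For $t\ge1$, replace a $t\varepsilon$-admissible pair by $(0,\lambda_*)$ with probability $1-1/t$. The result is $\varepsilon$-admissible, and its $r$-th moment of distance is divided by $t$. Hence $\omega_r(t\varepsilon)\le t\omega_r(\varepsilon)$.

Any sequence of $\varepsilon_j$-admissible pairs with $\varepsilon_j\to0$ has a subsequence converging in law to some $(0,\lambda)$. The graph of $N$ is closed, so $\lambda\in N(0)$ almost surely, and $\mathbb E\lambda=\lambda_*$. Suppose a closed ball $B$ disjoint from $F$ has positive probability. Then $\lambda_*$ is a convex combination of points of $N(0)$ that gives positive weight to $\mathbb E[\lambda\mid\lambda\in B]\in B$. This is impossible because $F$ is a face. Thus $\lambda\in F$ almost surely, and the moments tend to zero along the subsequence. ∎

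Our Lyapunov function will be the squared distance from $\bar x$ to a small ball in $S$. The next lemma shows that projections can increase it only through the distance of the normals from $F$. Let $r'$ be the Hölder conjugate of $r$.

**Lemma 2.** Let $y_i\in X$, $\lambda_i\in N(y_i)$, $\|\lambda_i\|\le G_1$ and $|(I-\mathbf J)\mathbf y|_{r'}\le D$. Put
$$B=\{v\in S:\|v\|\le G_1D/\kappa\},\qquad\Delta=\Big(\frac1n\sum_i\operatorname{dist}(\lambda_i,F)^r\Big)^{1/r}.$$
Then $\langle\bar\lambda-\lambda_*,\bar y-\Pi_B\bar y\rangle\le(1+G_1/\kappa)D\Delta$.

*Proof.* We have $\Pi_B\bar y=tQ\bar y$, where $t=1$ if $Q\bar y\in B$ and $t=G_1D/(\kappa\|Q\bar y\|)$ otherwise. Thus
$$\bar y-\Pi_B\bar y=(1-t)\bar y+tP\bar y.$$
Since $0\in X$, we have $\langle\lambda_i,y_i\rangle\le0$. Together with (6), this gives
$$\langle\bar\lambda-\lambda_*,\bar y\rangle\le\frac1n\sum_i\langle\lambda_i,\bar y-y_i\rangle-\kappa\|Q\bar y\|\le G_1D-\kappa\|Q\bar y\|,$$
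which is nonpositive whenever $t<1$.

Next let $e_i=\lambda_i-\Pi_F\lambda_i$. Then $\langle e_i,y_i\rangle\le0$, because $\Pi_F\lambda_i\in N(0)$. Also $P(\lambda_i-\lambda_*)=Pe_i$. Hence
$$\langle\lambda_i-\lambda_*,P\bar y\rangle=\langle e_i,y_i\rangle+\langle e_i,\bar y-y_i-Q\bar y\rangle\le\|e_i\|\big(\|y_i-\bar y\|+\|Q\bar y\|\big).$$
Average over $i$, apply Hölder's inequality, and multiply by $t$, noting that $t\|Q\bar y\|\le G_1D/\kappa$. ∎

## III. Analysis

Throughout this section, Assumptions 1–3 and policy (3) hold, and $r\in[1,\infty)$ is fixed. Set $\tau_r=\tau$ for $r>1$, and $\tau_1=\tau\ln(en)$.

### A. Uniform Bounds

**Lemma 3.** Almost surely, for all $i$ and $k\ge K$,
$$\|x_i(k)\|\le R,\qquad\|\lambda_i(k)\|\le G_1,\qquad\|y_i(k)-x_i(k)\|\le\alpha_kG_1.$$
Moreover, with $s=\max\{2,r'\}$, there is a constant $C_0$ such that
$$|(I-\mathbf J)\mathbf x(k)|_s,\ |(I-\mathbf J)\mathbf y(k)|_s\le D_k:=C_0\tau_r/k.$$

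*Proof.* By (5) and $0\in X$, we have $\|y_i(k)\|\le(1-\alpha_k\mu)\|x_i(k)\|+2\alpha_kG$. Mixing takes convex combinations, so by induction $x_i(k)\in X$ and $\|x_i(k)\|\le R$. Hence $\|g_i(k)\|\le G_1$. Since $x_i(k)\in X$, both $\alpha_k\|\lambda_i(k)\|$ and $\|y_i(k)-x_i(k)\|$ are at most $\alpha_k\|g_i(k)\|$.

The matrix $\mathbf W^t-\mathbf J$ has $\ell_2$ operator norm at most $\rho_w^t$, and $\ell_\infty$ operator norm at most $\min\{2,\sqrt n\rho_w^t\}$. For $s<\infty$, Riesz–Thorin interpolation bounds its $\ell_s$ norm by $2\rho_w^{2t/s}$. For $s=\infty$, a geometric mean of the two bounds, with weight $1/\ln(en)$ on the second, gives $2\sqrt e\,e^{-t/\tau_1}$. In both cases, working coordinatewise, the operator norm for $|\cdot|_s$ is at most $Ce^{-ct/\tau_r}$.

Let $k_0=\max\{K,\lceil k/2\rceil\}$, so that $k-k_0\ge k/2-K$. Then
$$(I-\mathbf J)\mathbf y(k)=(\mathbf W^{k-k_0}-\mathbf J)\mathbf x(k_0)+\sum_{t=k_0}^k(\mathbf W^{k-t}-\mathbf J)(\mathbf y(t)-\mathbf x(t))$$
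has norm at most $Ce^{-ck/(2\tau_r)}+C\tau_r/k\le C_0\tau_r/k$. Omitting the last summand gives the bound for $\mathbf x(k)$. ∎

### B. Error Recursion

Let $B_k=\{v\in S:\|v\|\le G_1D_k/\kappa\}$, and let $\Delta_k$ be the quantity $\Delta$ of Lemma 2 for the normals $\lambda_i(k)$. Define
$$U(k)=\mathbb E\operatorname{dist}(\bar x(k),B_{k-1})^2,\qquad\varepsilon_k=\sqrt{\mathcal E(k)}+\tau_r/k.$$

**Lemma 4.** For all $k\ge K$,
$$U(k+1)\le\Big(1-\frac\theta k\Big)^2U(k)+\frac{\theta^2\bar M}{\mu^2nk^2}+\frac{C\tau_r}{k^2}(\varepsilon_k+\mathbb E\Delta_k).$$

*Proof.* By (4),
$$\hat x:=\bar x(k)-\alpha_k(\bar g(k)-\lambda_*)=\bar y(k)-\alpha_k(\bar\lambda(k)-\lambda_*).$$
The function $\operatorname{dist}(\cdot,B_k)^2$ is convex with gradient $2(x-\Pi_{B_k}x)$, and $\bar y(k)=\bar x(k+1)$. Lemmas 2 and 3 therefore give
$$\operatorname{dist}(\bar x(k+1),B_k)^2\le\operatorname{dist}(\hat x,B_k)^2+C\tau_r\Delta_k/k^2.$$

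Write $\bar x(k)=v+w$ with $v=\Pi_{B_{k-1}}\bar x(k)$. Since $(1-1/k)v\in B_k$, we have $\operatorname{dist}(\hat x,B_k)\le\|Z\|$, where $Z=w+v/k-\alpha_k(\bar g(k)-\lambda_*)$. The conditional mean of $\bar g(k)$ is within $L(D_k+\|v\|)\le C\tau_r/k$ of $\nabla f(w)$. By (5),
$$\|\mathbb E[Z\mid\mathcal F(k)]\|\le(1-\theta/k)\|w\|+C\tau_r/k^2.$$
By Assumption 1, the conditional variance of $Z$ is at most $\alpha_k^2(\bar M+2ML^2|\mathbf x(k)|_2^2)/n$. Add the squared mean to the variance and take expectations. The claim follows from $\mathbb E\|w\|^2=U(k)$, $\mathbb E\|w\|\le\varepsilon_k$ and $\mathcal E(k)\le R\varepsilon_k$. ∎

We control $\Delta_k$ on average over time. Let $Y_k=\max_{K\le t\le k}t\varepsilon_t$, so that $Y_k\ge\tau_r\ge1$. For $k>K$, let $\pi_t$ be the probability weights on $K\le t<k$ proportional to $t^{2\theta-2}$. Their normalizing constant is $\Theta(k^{2\theta-1})$.

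**Lemma 5.** For all $k>K$, $\ \sum_t\pi_t(\varepsilon_t+\mathbb E\Delta_t)\le C\omega_r(Y_k/k)$.

*Proof.* Since $\theta>1$ and $\varepsilon_t\le Y_k/t$, we have $\sum_t\pi_t\varepsilon_t\le CY_k/k$.

Draw $t$ from $\pi$ and $i$ uniformly, independently of the algorithm, and set $(y,\lambda)=(y_i(t),\lambda_i(t))$. Lemma 3 gives $\mathbb E\|y\|\le CY_k/k$. By (4),
$$\mathbb E\lambda-\lambda_*=\sum_t\frac{\pi_t}{\alpha_t}\mathbb E[\bar x(t+1)-\bar x(t)]+\sum_t\pi_t(\mathbb E\bar g(t)-\lambda_*).$$
The second sum has norm at most $L\sum_t\pi_t\varepsilon_t$. In the first, $\pi_t/\alpha_t$ is proportional to $t^{2\theta-1}$. Summation by parts and $\|\mathbb E\bar x(t)\|\le Y_k/t$ bound its norm by
$$\frac{CY_k}{k^{2\theta-1}}\Big(k^{2\theta-2}+\sum_{t<k}t^{2\theta-3}\Big)\le\frac{CY_k}k.$$
So the pair is $(CY_k/k)$-admissible. By Jensen's inequality and Lemma 1,
$$\sum_t\pi_t\mathbb E\Delta_t\le\big(\mathbb E\operatorname{dist}(\lambda,F)^r\big)^{1/r}\le C\omega_r(Y_k/k).\qquad∎$$

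## IV. Main Results

We first solve the recursion and read off the transient time. We then construct the hard problems.

**Theorem 1.** Under Assumptions 1–3 and policy (3), for every $r\in[1,\infty)$ and $k\ge K$,
$$\mathcal E(k)\le\frac{\Sigma}{nk}\Big[1+Cn\tau_r\,\omega_r\Big(\frac1{\sqrt{nk}}\Big)\Big]^2.$$

*Proof.* Since $1-\theta/t\le(t/(t+1))^\theta$, Lemma 4 gives, for $k>K$,
$$U(k)\le\Big(\frac Kk\Big)^{2\theta}R^2+\sum_{t=K}^{k-1}\frac{(t+1)^{2\theta}}{k^{2\theta}t^2}\Big[\frac{\theta^2\bar M}{\mu^2n}+C\tau_r(\varepsilon_t+\mathbb E\Delta_t)\Big].$$
We have $(t+1)^{2\theta}/t^2\le t^{2\theta-2}(1+C/t)$ and $\sum_{t<k}t^{2\theta-2}\le k^{2\theta-1}/(2\theta-1)$. With Lemma 5, this yields
$$U(k)\le\frac\Sigma{nk}+\frac C{k^2}+\frac{C\tau_r}k\omega_r(Y_k/k).$$
Lemma 3 and the triangle inequality give $\varepsilon_k\le\sqrt{U(k)}+C\tau_r/k$, and hence $\varepsilon_k^2\le U(k)+2C\tau_r\varepsilon_k/k$. Both $1/k$ and $\varepsilon_k$ are at most $\omega_r(Y_k/k)$. Therefore
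$$k^2\varepsilon_k^2\le\Sigma k/n+C\tau_rk\,\omega_r(Y_k/k).\tag{7}$$
This also holds at $k=K$, since $Y_K\le C\tau_r$.

By Lemma 1, the right side of (7) is nondecreasing in $k$, so it also bounds $Y_k^2$. With $a=Y_k/k$ and $b=\sqrt{\Sigma/(nk)}$, this reads
$$a^2\le b^2+C\tau_r\omega_r(a)/k.$$
If $a\ge b$, then $b^2\le ab$ and $\omega_r(a)\le a\,\omega_r(b)/b$. So in all cases
$$a\le b\big(1+Cn\tau_r\omega_r(b)/\Sigma\big).$$
Finally, $\mathcal E(k)\le a^2$, $c\le\Sigma\le C$, and $\omega_r(b)\le C\omega_r(1/\sqrt{nk})$. ∎

*Remark 1.* For $X=\mathbb R^p$ we have $\omega_2(\varepsilon)=\varepsilon$. Expanding the square recovers the three terms of [1, Theorem 1], under our stronger boundedness assumptions.

### A. Comparison with Centralized Implementation

Centralized projected SGD iterates $x(k+1)=\Pi_X(x(k)-\alpha_k\bar g(k))$, with all $n$ gradients sampled at $x(k)$. Since $0=\Pi_X(-\alpha_k\lambda_*)$, nonexpansiveness and (5) give
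$$\mathbb E\|x(k+1)\|^2\le\Big[\Big(1-\frac\theta k\Big)^2+\frac C{nk^2}\Big]\mathbb E\|x(k)\|^2+\frac{\theta^2\bar M}{\mu^2nk^2}.$$
The iterates are bounded as in Lemma 3, so unrolling gives an $O(1/k)$ bound. Substituting it and unrolling again gives $\Sigma/(nk)+O(1/k^2)$. The centralized benchmark is thus the same for every $X$.

**Corollary 1 (Transient Time).** In the setting of Theorem 1, there is $c>0$ such that $K_T\le k$ whenever $k\ge K$ and $\omega_r(1/\sqrt{nk})\le c/(n\tau_r)$. In particular, if $\omega_r(\varepsilon)=O(\varepsilon^{1/q})$ as $\varepsilon\to0$, then
$$K_T=O(n^{2q-1}\tau_r^{2q}).$$

*Proof.* The bracket in Theorem 1 is nonincreasing in $k$, and the condition makes it at most $\sqrt\Lambda$. ∎

### B. Sharpness on Cones

The lower bounds use networks whose slowest mode is spread over the agents.

**Assumption 4.** The matrix $\mathbf W$ is symmetric, and $\mathbf W\gamma=\rho_w\gamma$ for some $\gamma\in\mathbb R^n$ with $|\gamma|_\infty\le1$ and $|\gamma|_2^2\ge1/2$.

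Necessarily $\sum_i\gamma_i=0$. The assumption holds, with cosine eigenvectors, when $I-\mathbf W$ is one eighth of the Laplacian of a ring, path or square grid. It also holds for $\mathbf W=\rho I+(1-\rho)\mathbf J$, for every $n\ge2$ and $\rho\in[0,1)$.

Let $X$ be a closed convex cone with the minimizer at its apex, so that $F$ is a face of $X^*$. Consider the chords of $X^*$ that are orthogonal to $F$ and centered near $\lambda_*$:
$$\delta(\varepsilon):=\sup\{\|w\|:\ w\perp F,\ m\pm w\in X^*\text{ for some }m\text{ with }\|m-\lambda_*\|\le\varepsilon\}.$$
We say that $(X,\lambda_*)$ has *order* $q$ if $\varepsilon+\delta(\varepsilon)=\Theta(\varepsilon^{1/q})$ as $\varepsilon\to0$.

The face $F$ is *amenable* [16] if $\operatorname{dist}(x,F)\le C\operatorname{dist}(x,X^*)$ for all $x\in S$. A face that is a ray is amenable, by homogeneity and $S\cap X^*=F$.

**Lemma 6.** (a) If $X$ is semialgebraic, then $(X,\lambda_*)$ has a rational order $q\ge1$.

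(b) If $\lambda\in X^*$ is random, with $\|\lambda\|\le G_1$ and $\|\mathbb E\lambda-\lambda_*\|\le\varepsilon$, then $\mathbb E\|P\lambda\|\le C(\varepsilon+\delta(\varepsilon))$.

*Proof.* (a) If $\delta(\varepsilon)\not\to0$, shortening the chords and passing to a limit gives $w\perp F$, $w\ne0$, with $\lambda_*\pm w\in X^*$. Since $F$ is a face, $w\in S$, a contradiction. The function $\varepsilon+\delta(\varepsilon)$ is semialgebraic by the Tarski–Seidenberg theorem. Every positive semialgebraic function is asymptotic at $0$ to a constant times a rational power [18]. Here that power lies in $(0,1]$.

(b) Let $m=\mathbb E\lambda$, and let $e\perp S$ be a unit vector. Put $s=\operatorname{sign}\langle e,\lambda-m\rangle$ and $w=\frac12\mathbb E[s(\lambda-m)]$. Then $\|w\|\le G_1$ and
$$m\pm w=\mathbb E\big[(1\pm\tfrac12(s-\mathbb Es))\lambda\big]\in X^*.$$
For $t=\kappa/(\kappa+G_1)$, the points $\lambda_*\mp\frac t{1-t}Qw$ lie in $F$. Taking convex combinations gives $(1-t)\lambda_*+tm\pm tPw\in X^*$, so $t\|Pw\|\le\delta(\varepsilon)$. Thus
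$$\mathbb E|\langle e,\lambda\rangle|\le\varepsilon+2\langle e,w\rangle\le\varepsilon+2\delta(\varepsilon)/t.$$
Sum over an orthonormal basis of $S^\perp$. ∎

**Theorem 2.** Let $X$ be a closed convex cone, let $\lambda_*\in X^*$, and suppose $(X,\lambda_*)$ has order $q$. Use policy (3).

(a) If $F$ is amenable, every problem satisfying Assumptions 1–3 with minimizer at the apex and gradient $\lambda_*$ there has
$$K_T=O\Big(\frac{n^{2q-1}\ln^{2q}(en)}{(1-\rho_w)^{2q}}\Big).$$

(b) Let $q>1$, with $F$ amenable or not. For large $n$ and every $\mathbf W$ satisfying Assumptions 2 and 4, there is such a problem, with quadratic costs, $\mu=L=1$, $G=1+\|\lambda_*\|$ and exact gradients, for which
$$K_T=\Omega\Big(\frac{n^{2q-1}}{(1-\rho_w)^{2q}}\Big).$$

*Proof.* (a) For $\lambda\in X^*$, amenability gives $\operatorname{dist}(\lambda,F)\le\|P\lambda\|+\operatorname{dist}(Q\lambda,F)\le C\|P\lambda\|$. By Lemma 6(b), $\omega_1(\varepsilon)=O(\varepsilon^{1/q})$. Apply Corollary 1.

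(b) Let $H\ge1$ be a constant to be fixed below. The constants $c,C$ in this proof do not depend on $H$. Put
$$T=\big\lfloor\tfrac12(1+H)^{-2q}n^{2q-1}\tau^{2q}\big\rfloor,\qquad\varepsilon=(nT)^{-1/2}.$$
For large $n$, we have $T\ge K$ and $H\varepsilon$ is small. Since $q>1$, there are a unit vector $e\perp F$, a point $m$ and a length $\ell$ with
$$m\pm\ell e\in X^*,\qquad\|m-\lambda_*\|\le H\varepsilon,\qquad\ell\ge c(H\varepsilon)^{1/q}.\tag{8}$$
Take $f_i(x)=\frac12\|x\|^2+\langle\lambda_*-\gamma_ie,x\rangle$ and $x_i(K)=0$. Then $x_*=0$, $\nabla f(0)=\lambda_*$, and
$$y_i(k)=(1-\alpha_k)x_i(k)+\alpha_k(\gamma_ie+\lambda_i(k)-\lambda_*).\tag{9}$$
Suppose that $K_T\le T$, so that $|\mathbf x(k)|_2\le C\varepsilon$ for all $k\ge T$. Sums over $k$ below run over $T\le k<2T$. Note that $\theta/2\le\sum_k\alpha_k\le\theta$.

*Step 1: the normals are small in direction $e$.* Averaging (9) over $i$ and summing over $k$ gives $\|\sum_k\alpha_k(\bar\lambda(k)-\lambda_*)\|\le C\varepsilon$. Let $b_k=\frac1n\sum_i\gamma_i\langle e,\lambda_i(k)\rangle$. Apply Lemma 6(b) with $i$ uniform and $k$ drawn in proportion to $\alpha_k$. This gives
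$$\sum_k\alpha_k|b_k|\le C\varepsilon^{1/q}.\tag{10}$$

*Step 2: the agents disagree in direction $e$.* Let $s_k=\frac1n\sum_i\gamma_i\langle e,y_i(k)\rangle$, and define $s_k'$ in the same way from $x_i(k)$. Then $s'_{k+1}=\rho_ws_k$ and $|s_k'|\le C\varepsilon$. By (9),
$$(1-\rho_w)s_k=s'_k-s'_{k+1}+\alpha_k(|\gamma|_2^2+b_k-s_k').$$
Summing gives $(1-\rho_w)\sum_ks_k\ge\theta/4-C\varepsilon^{1/q}\ge\theta/8$ for large $n$. Hence
$$\sum_k\alpha_k|s_k|\ge c\tau/T.\tag{11}$$

*Step 3: the agents stay close to the hyperplane $\lambda_*^\perp$.* Set $\beta_{T-1}=0$ and $\beta_k=(1-\alpha_k)\rho_w\beta_{k-1}+\alpha_k$, so that $0\le\beta_k\le\theta\tau/T$. Define
$$a_i(k)=y_i(k)-\beta_k\gamma_ie,\qquad a_i'(k)=x_i(k)-\rho_w\beta_{k-1}\gamma_ie.$$
Then $\mathbf a'(T)=\mathbf x(T)$, $\mathbf a'(k+1)=\mathbf W\mathbf a(k)$, and
$$a_i(k)-\alpha_k(\lambda_i(k)-\lambda_*)=(1-\alpha_k)a_i'(k).$$
Take squared norms, average over $i$, and use $\langle\lambda_i(k),y_i(k)\rangle=0$. We obtain
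$$|\mathbf a'(k+1)|_2^2\le|\mathbf a(k)|_2^2\le|\mathbf a'(k)|_2^2-2\alpha_k\big(\langle\lambda_*,\bar y(k)\rangle+\beta_kb_k\big).$$
Telescoping and (10) yield
$$\sum_k\alpha_k\langle\lambda_*,\bar y(k)\rangle\le C\varepsilon^2+C\varepsilon^{1/q}\tau/T.\tag{12}$$

*Step 4: the cone is too narrow for both.* By (8), $\ell|\langle e,y\rangle|\le\langle m,y\rangle$ for all $y\in X$. Hence $\ell|s_k|\le\langle\lambda_*,\bar y(k)\rangle+CH\varepsilon^2$. With (11) and (12), this gives
$$cH^{1/q}\varepsilon^{1/q}\frac\tau T\le C\Big(\varepsilon^{1/q}\frac\tau T+(1+H)\varepsilon^2\Big).$$
Fix $H$ so that $cH^{1/q}\ge2C$. Since $\varepsilon^2=1/(nT)$, we get $n\tau\varepsilon^{1/q}\le1+H$. This means $T\ge(1+H)^{-2q}n^{2q-1}\tau^{2q}$, which contradicts the choice of $T$. ∎

### C. Arbitrary Stepsizes

We next show that, on a family of cones in $\mathbb R^3$, retuning the stepsizes does not help. These instances also allow noise and identical costs. We write $x=(x^u,x^v,x^z)$.

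A *profile* is a continuous, concave, strictly increasing function $h$ on $[0,\infty)$ with $h(0)=0$, such that $h(s)/s\to\infty$ as $s\to0$ and $h(s)/s\to0$ as $s\to\infty$. It defines the closed convex cone
$$X_h=\{(u,v,z):u,z\ge0,\ |v|\le u\,h(z/u)\},$$
where $u\,h(z/u):=0$ at $u=0$. With $h'$ the right derivative, set $\chi(s)=h(s)/h'(s)-s\ge0$.

**Lemma 7.** Let $\lambda\in X_h^*$ and $s>0$. Then $\lambda^u,\lambda^z\ge0$ and
$$|\lambda^v|h(s)\le\lambda^u+s\lambda^z.\tag{13}$$
If moreover $\lambda\in N(y)$ and $|y^v|>y^uh(s)$, then $\lambda^u\ge\chi(s)\lambda^z$.

*Proof.* For the first claims, pair $\lambda$ with $(1,0,0)$, $(0,0,1)$ and $(1,\pm h(s),s)$. For the last, note that $y^u>0$ and $t:=y^z/y^u>s$. From $\langle\lambda,y\rangle=0$ and concavity,
$$\lambda^u+t\lambda^z\le|\lambda^v|h(t)\le|\lambda^v|\big(h(s)+h'(s)(t-s)\big).$$
Combining this with (13) gives $|\lambda^v|\ge\lambda^z/h'(s)$. Substitute this into (13). ∎

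Let $\zeta=10^{-5}$ and consider, on $X_h$,
$$f_i(x)=\tfrac12\|x\|^2+x^z-\zeta\gamma_ix^v,\qquad x_i(K)=(1,0,0).\tag{14}$$
Here $\mu=L=1$, $x_*=0$ and $\lambda_*=(0,0,1)$. We treat two cases.

- **(A)** $\mathbf W$ and $\gamma$ satisfy Assumptions 2 and 4. The noise is arbitrary, subject to Assumption 1 and $\|\xi_i(k)\|\le\zeta$. Put $\eta=\tau/(T+\tau)$.
- **(B)** $\mathbf W$ is any matrix satisfying Assumption 2, and $\gamma=0$, so all costs coincide. The noise is $(0,\pm\zeta,0)$ with independent fair signs. Put $\eta=1/(T+1)$.

**Theorem 3.** For every profile $h$ there is $c_h>0$ with the following property. In cases (A) and (B), for all deterministic stepsizes $\alpha_k\in[0,1]$, all $T>K$ and all $s>0$,
$$\sqrt{\mathcal E(T)}\ge\mathbb E\bar x^u(T)\ge c_h\min\{1,\ \chi(s),\ \eta/h(s)\}.$$

*Proof.* The first inequality is Jensen's. The update is
$$y_i(k)=(1-\alpha_k)x_i(k)+\alpha_k\big((0,\zeta\gamma_i,-1)+\xi_i(k)+\lambda_i(k)\big),\tag{15}$$
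with $\lambda_i(k):=0$ if $\alpha_k=0$. Since $(1-\alpha_k)x_i(k)\in X_h$, we have $\|\lambda_i(k)\|\le1+2\zeta$.

Let $\Gamma_k=\prod_{j=k}^{T-1}(1-\alpha_j)$ and $p_k=\alpha_k\Gamma_{k+1}=\Gamma_{k+1}-\Gamma_k$. Averaging (15) gives, for $K\le k\le T$,
$$\Gamma_k\mathbb E\bar x(k)=\Gamma_K(1,0,0)+\sum_{j<k}p_j(\mathbb E\bar\lambda(j)-\lambda_*).\tag{16}$$
Let $\nu$ be the measure on triples (time, agent, outcome) that gives time $k<T$ the weight $p_k$, is uniform over agents, and follows the law of the algorithm. Its mass is $1-\Gamma_K$. We view $y=y_i(k)$ and $\lambda=\lambda_i(k)$ as functions of the triple.

Put $\varepsilon=\mathbb E\bar x^u(T)$. Choose $\varepsilon_0\in(0,1/4]$ with $6\varepsilon_0/h(\varepsilon_0)\le(\zeta/32)^2$. We may assume $\varepsilon\le\varepsilon_0$. From (16), $\lambda^u\ge0$ and $\bar x^z(T)\ge0$, we get
$$\Gamma_K\le\varepsilon,\qquad\int\lambda^u\,d\nu\le\varepsilon,\qquad\Gamma_{k+1}\mathbb E\bar y^u(k)\le\varepsilon,\qquad\int(\lambda^z-1)\,d\nu\ge0.\tag{17}$$

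*Step 1: most agents touch the boundary near the apex.* The function $1+2\zeta-\lambda^z$ is nonnegative with integral at most $2\zeta$. Hence $\nu(\lambda^z<1/2)\le4\zeta$. The times with $\Gamma_{k+1}<\zeta$ have total weight at most $\zeta$, and at all other times $\mathbb E\bar y^u(k)\le\varepsilon/\zeta$. Markov's inequality gives
$$\nu\big(\lambda^z<1/2\ \text{ or }\ y^u>\varepsilon/\zeta^2\big)\le6\zeta.\tag{18}$$
For a random $\mathbf a\in\mathbb R^n$, write $\|\mathbf a\|_*=(\mathbb E|\mathbf a|_2^2)^{1/2}$, and let $b_k=\|\boldsymbol\lambda^v(k)\|_*$. By (13) at $s=\varepsilon_0$, we have $\int|\lambda^v|\,d\nu\le3\varepsilon_0/h(\varepsilon_0)$. Since $|\lambda^v|\le2$, the Cauchy–Schwarz inequality gives
$$\sum_kp_kb_k\le\zeta/32.\tag{19}$$

*Step 2: the agents are spread out.* We claim that
$$\nu\big(|y^v|\ge\zeta\eta/512\big)\ge7\zeta.\tag{20}$$

In case (B), we have $\xi_i^v(k)x_i^v(k)\ge0$ on a set of measure at least $3/8$. On that set, $|y^v|\ge\alpha_k(\zeta-|\lambda^v|)$. By (19), $\nu(|\lambda^v|>\zeta/2)\le1/16$. Since $p_k\le\alpha_k$, we also have $\nu(\alpha_k<\eta/8)\le1/8$. Hence $|y^v|\ge\zeta\eta/16$ on a set of measure at least $3/16$.

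In case (A), put $\beta_k=\sum_{j\le k}p_j\rho_w^{k-j}$. Call a time $k$ *good* if
$$\beta_k\ge\eta/32\qquad\text{and}\qquad\sum_{j\le k}p_j\rho_w^{k-j}(b_j-\zeta/4)\le0.$$

To handle the first condition, split time into at most $2/\eta$ blocks of length at most $\lceil\tau/2\rceil$. Within a block, $\rho_w^{k-j}\ge1/2$. If $k$ is the last time in a block with $\beta_k<\eta/32$, the weight of the block up to $k$ is at most $2\beta_k<\eta/16$. So the first condition fails on total weight at most $1/8$.

The sequence $j\mapsto\rho_w^{k-j}$ is a nonnegative combination of indicators of intervals ending at $k$. So if the second condition fails at $k$, one such interval $I$ has $\sum_{j\in I}p_j(b_j-\zeta/4)>0$. Selecting these intervals greedily from right to left covers all failures by disjoint intervals. By (19), their total weight is at most $1/8$. Since $1-\Gamma_K\ge3/4$, the good times have weight at least $1/2$.

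Fix a good time $k$. By (15),
$$\mathbf a:=\Gamma_{k+1}(I-\mathbf J)\mathbf y^v(k)=\zeta\beta_k\gamma+\sum_{j\le k}p_j(\mathbf W^{k-j}-\mathbf J)\big(\boldsymbol\xi^v(j)+\boldsymbol\lambda^v(j)\big).$$
The noise term has mean zero and $\|\cdot\|_*$ norm at most $\zeta\beta_k$. The term with the normals has norm at most $\zeta\beta_k/4$. Hence
$$\|\mathbf a\|_*\le\tfrac94\zeta\beta_k,\qquad\frac1n\sum_i\gamma_i\mathbb Ea_i\ge\tfrac14\zeta\beta_k.$$
Let $i,i'$ be independent uniform agents, and let $Z=|a_i-a_{i'}|$. Then $\mathbb EZ\ge\mathbb E[\gamma_i(a_i-a_{i'})]\ge\zeta\beta_k/4$ and $\mathbb EZ^2=2\|\mathbf a\|_*^2$. By the Paley–Zygmund inequality,
$$\mathbb P(Z\ge\zeta\beta_k/8)\ge\frac{(\mathbb EZ)^2}{4\,\mathbb EZ^2}\ge\frac1{648}.$$
Since $Z\le|y_i^v(k)|+|y_{i'}^v(k)|$, we have $|y_i^v(k)|\ge\zeta\beta_k/16\ge\zeta\eta/512$ with probability at least $1/1296$. As $1/2592>7\zeta$, this proves (20).

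*Step 3: the boundary pushes the agents away from the solution.* Suppose $\varepsilon<\zeta^3\eta/(512h(s))$. By (18) and (20), on a set of measure at least $\zeta$ we have both $\lambda^z\ge1/2$ and $|y^v|>y^uh(s)$. There, Lemma 7 gives $\lambda^u\ge\chi(s)/2$. By (17), $\varepsilon\ge\zeta\chi(s)/2$. In all cases,
$$\varepsilon\ge\min\Big\{\varepsilon_0,\ \frac{\zeta\chi(s)}2,\ \frac{\zeta^3\eta}{512h(s)}\Big\}.\qquad∎$$

*Remark 2.* The lower bound on $\mathbb E\bar x^u(T)$ is nonincreasing in $T$. It therefore holds for every deterministic convex combination of $\bar x(K),\dots,\bar x(T)$, so iterate averaging does not help.

*Remark 3.* If $\rho_w\ge1/2$, case (A) also covers the variant that mixes first and projects afterwards. Replacing $\gamma$ by $\gamma/\rho_w$ in (14) makes the projected iterates satisfy (15) with noise $\mathbf W\boldsymbol\xi$. The proof uses only that this noise is centered and bounded by $\zeta$.

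## V. Examples

In this section, upper bounds are under Assumptions 1–3 and policy (3). Lower bounds are for large $n$, and those involving $\tau$ also require Assumption 4. For other stepsizes, $K_T$ is measured against the same benchmark $\Sigma/(nk)$.

### A. Polyhedral, Power and Semidefinite Constraints

**Corollary 2.** (a) If $X$ is a polyhedron, then $K_T=O(n\tau^2\ln^2(en))$.

(b) Let $q>1$, let $X=\{u,z\ge0,\ |v|\le u^{1/q}z^{1-1/q}\}$, and let $x_*=0$ and $\lambda_*=(0,0,1)$. Then $K_T=O(n^{2q-1}\tau^{2q})$. For all deterministic stepsizes in $[0,1]$, problem (14) has $K_T=\Omega(n^{2q-1}\tau^{2q})$ in case (A), and $K_T=\Omega(n^{2q-1})$ in case (B).

(c) Let $X$ be the cone of positive semidefinite $d\times d$ matrices, $d\ge2$, with the Frobenius norm. Wherever the minimizer lies, $K_T=O(n^3\tau^4)$. Under strict complementarity, $K_T=O(n\tau^2\ln^2(en))$. There are problems on $X$ satisfying the lower bounds of (b) with $q=2$.

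*Proof.* Here we do not translate $x_*$ to the origin.

(a) The cone $N(x_*)$ is finitely generated, and there is a vector $e$ such that $\langle e,\cdot\rangle$ is nonnegative on $N(x_*)$ and vanishes there exactly on $F$. The function $\operatorname{dist}(\cdot,F)$ is sublinear. Checking the generators gives $\operatorname{dist}(\lambda,F)\le C\langle e,\lambda\rangle$ on $N(x_*)$. Also, $N(y)\subseteq N(x_*)$ for $y$ near $x_*$. So every admissible pair satisfies $\operatorname{dist}(\lambda,F)\le C\langle e,\lambda\rangle+C'\|y-x_*\|$. Thus $\omega_1(\varepsilon)=O(\varepsilon)$, and Corollary 1 applies.

(b) Let $h$ be any positive multiple of $s^{1-1/q}$, so that $\chi(s)=s/(q-1)$. For an admissible pair, letting $s\to\lambda^u$ in (13) gives
$$\operatorname{dist}(\lambda,F)\le\lambda^u+|\lambda^v|\le C(\lambda^u)^{1/q}.$$
Since $\mathbb E\lambda^u\le\varepsilon$, we get $\omega_q(\varepsilon)=O(\varepsilon^{1/q})$, and Corollary 1 gives the upper bound.

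For the lower bound, take $s=\eta^{q/(2q-1)}$ in Theorem 3. In case (A), for $T>\max\{K,\tau\}$,
$$\mathcal E(T)\ge c(\tau/T)^{2q/(2q-1)}.$$
This exceeds $\Lambda\Sigma/(nT)$ as long as $T\le c'n^{2q-1}\tau^{2q}$. In case (B), replace $\tau$ by $1$.

(c) All inward normals are positive semidefinite, and $F=\{\lambda\succeq0:\operatorname{range}\lambda\subseteq\operatorname{range}\lambda_*\}$. Let $V$ be the orthogonal projector onto $\ker\lambda_*$. For an admissible pair, $(I-V)\lambda(I-V)\in F$, so
$$\operatorname{dist}(\lambda,F)^2\le4\|V\lambda\|^2\le4G_1\operatorname{tr}(V\lambda).$$
The expectation of the right side is at most $4G_1\sqrt d\,\varepsilon$. Hence $\omega_2(\varepsilon)=O(\sqrt\varepsilon)$.

Strict complementarity means $\ker\lambda_*=\operatorname{range}x_*$. In that case $y\lambda=0$ gives $\|V\lambda\|\le C\|(x_*-y)\lambda\|$, so $\omega_1(\varepsilon)=O(\varepsilon)$. Corollary 1 yields both upper bounds.

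Finally, the map $(u,v,z)\mapsto\begin{pmatrix}u&v/\sqrt2\\ v/\sqrt2&z\end{pmatrix}$ is an isometry from $X_h$, with $h(s)=\sqrt{2s}$, onto the $2\times2$ cone. Padding with zeros commutes with projection, so the lower bounds proved in (b) transfer to every $d\ge2$. ∎

In particular, a semidefinite constraint can force $\Omega(n^3)$ iterations of (2) even when all costs are identical and $\mathbf W=\mathbf J$.

### B. Linear Matrix Inequalities

The exponent can grow exponentially with the number of constraints, even when they are strictly feasible.

**Corollary 3.** Let
$$X=\Big\{(t_0,\dots,t_d,z):\begin{pmatrix}t_{j-1}&t_j\\ t_j&z\end{pmatrix}\succeq0,\ j=1,\dots,d\Big\},$$
with $x_*=0$ and $\lambda_*=(0,\dots,0,1)$. Under policy (3), the worst-case transient time is $n^{2^{d+1}-1}\tau^{2^{d+1}}$, up to constants and a power of $\ln(en)$.

*Proof.* The point $(1,\dots,1,2)$ is interior to $X$. For $\varepsilon\in(0,1]$, let $A_\varepsilon$ multiply $t_j$ by $\varepsilon^{1-2^{-j}}$ and $z$ by $\varepsilon$. This map preserves $X$.

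Suppose $m\pm w\in X^*$ and $\|m-\lambda_*\|\le\varepsilon$. Then for all $x\in X$,
$$|\langle A_\varepsilon w,x\rangle|\le\langle m,A_\varepsilon x\rangle\le2\varepsilon\|x\|.$$
Since $X$ has an interior point, $\|A_\varepsilon w\|\le C\varepsilon$. That is, $|w_j|\le C\varepsilon^{2^{-j}}$ for $0\le j\le d$. Taking $m=\lambda_*$ and $\varepsilon\to0$ shows that $F$ is the ray through $\lambda_*$. The same estimate then gives $\delta(\varepsilon)\le C\varepsilon^{2^{-d}}$.

Conversely, on $X$ we have $|t_d|\le t_0^{2^{-d}}z^{1-2^{-d}}$, so $\varepsilon^{2^{-d}}|t_d|\le\varepsilon t_0+z$. Thus $\delta(\varepsilon)\ge\varepsilon^{2^{-d}}$. The order is $2^d$, and both parts of Theorem 2 apply. ∎

### C. Beyond Semialgebraic Sets

The first constraint below is Shannon's capacity bound for a signed rate $v$, bandwidth $z$ and power $u$.

**Corollary 4.** (a) On $X=\{u,z\ge0,\ |v|\le z\ln(1+u/z)\}$, problem (14) in case (A) has $K_T\ge\exp(c\sqrt{n\tau})$ for all deterministic stepsizes in $[0,1]$. Under policy (3), $K_T\le\exp(Cn\tau)$.

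(b) For every function $H:\mathbb N\to\mathbb N$ there is a single cone $X_h\subset\mathbb R^3$ on which problem (14) in case (B) has $K_T\ge H(n)$, for all large $n$ and all deterministic stepsizes in $[0,1]$.

*Proof.* (a) The profile is $h(s)=s\ln(1+1/s)$. Here $h-sh'=s/(1+s)$ and $h'\le\ln(1+1/s)$, so $\chi(s)\ge s/(2\ln(1+1/s))$ for $s\le1$. Taking $s=\sqrt\eta$ in Theorem 3 gives
$$\mathcal E(T)\ge\frac{c\tau}{T\ln^2T}\qquad\text{for }T>\max\{K,\tau\}.$$
This exceeds $\Lambda\Sigma/(nT)$ as long as $\ln^2T\le c'n\tau$.

For an $\varepsilon$-admissible pair, $\mathbb P(\lambda^u>\sqrt\varepsilon)\le\sqrt\varepsilon$. Outside this event, (13) at $s=\sqrt\varepsilon$ gives $|\lambda^v|\le C/\ln(1/\varepsilon)$ for small $\varepsilon$. So $\omega_2(\varepsilon)=O(1/\ln(1/\varepsilon))$, and Corollary 1 gives the upper bound.

(b) Choose reciprocals of integers $s_j$ with $s_{j+1}\le s_j/2$ and $s_j^{-2}\ge K+2+\max_{n<(j+1)^3}H(n)$. Then
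$$h(s)=\frac s{1+s}+\sum_{j\ge1}\min\{s,s_j\}$$
is a profile. It satisfies $h(s_j)\le(j+2)s_j$, $h'(s_j)\le j$ and $h(s_j)-s_jh'(s_j)\ge s_j$. Hence $\chi(s_j)\ge s_j/j$.

Apply Theorem 3 with $j=\lfloor n^{1/3}\rfloor$, $s=s_j$ and $T=s_j^{-2}-1\ge H(n)$. It gives $\mathcal E(T)\ge c/(j^2T)$, which exceeds $\Lambda\Sigma/(nT)$ for large $n$. ∎

## VI. Conclusions

Under our boundedness assumptions, the estimate $n/(1-\rho_w)^2$ of [1] extends, up to logarithms, to polyhedra and to strictly complementary semidefinite problems. It fails for general convex constraints. The sharp worst-case order on the semidefinite cone is $n^3/(1-\rho_w)^4$. At the apex of a semialgebraic cone with an amenable optimal face and order $q>1$, it is $n^{2q-1}/(1-\rho_w)^{2q}$ up to logarithms. No function of $n$ and $\rho_w$ covers all convex cones in $\mathbb R^3$.

We have not determined whether amenability and the logarithms are needed in Theorem 2(a), and a gap remains between the exponents in Corollary 4(a). Matching lower bounds for general sets that are not cones are also open.
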